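# WHAT GRADIENT DESCENT CAN SEE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *What Gradient Descent Can See* identifies a fragment sFOM of first-order logic with majority. It proves that, among presented tame definable queries, this fragment contains exactly those that correlational statistical queries learn in polynomial time. We give a short proof of the full theorem, including its running time. The proof rests on one elementary equivalence: a set of coordinates can be assembled from Fourier support sets in small steps exactly when each of its proper subsets admits a further small step inside it. This replaces the closure operator and the greedy-process analysis of the original proof. The lower bound becomes a count of large Fourier coefficients and one union bound. Separately, we show that two hypotheses of the theorem, on the size of the coefficients and the definability of the relevant coordinates, follow from the others.

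## 1 INTRODUCTION

First-order logic with majority, FOM, defines the same queries as uniform constant-depth threshold circuits (Barrington et al., 1990). Some of these queries, such as sparse parities, cannot be learned efficiently from correlations, which are a standard model of what gradient descent observes (Kearns, 1998; Blum et al., 1994). Anonymous (2027), which we call the *source paper*, locates the boundary for targets of logarithmic arity. The learnable ones form a fragment sFOM, in which a target is built from definable features that each add a bounded number of coordinates, certified by a correlation.

The proof in the source paper is the only one we know. It has two difficult steps. One is a lower bound for targets whose shape changes with the input length. The other is to order the Fourier support by a single formula, although the natural greedy ordering takes an unbounded number of rounds. We replace each with a short direct argument.

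### 1.1 OUR RESULTS

The definitions are those of the source paper and are recalled in Sections 2, 3 and 5. A tame query has at most $c\log n$ relevant coordinates and no very small nonzero Fourier coefficient. It is presented if a formula identifies those coordinates. The class Learn consists of the queries learnable in polynomial time from correlations, under an unknown relabeling of the coordinates.

**Theorem 1.1** (Anonymous, 2027, Theorem 1.1; restated as Theorems 6.1 and 6.2). *Let $f$ be presented, tame and FOM-definable, with arity at most $c\log n$. If $f\in\mathsf{sFOM}_w$, then its orbit is learnable in time $n^{O(w+c)}$. If $f\in\mathsf{Learn}$, then $f\in\mathsf{sFOM}_w$ for a constant $w$. In particular, $f\in\mathsf{sFOM}$ if and only if $f\in\mathsf{Learn}$.*

Our proof imports only the Fourier expansion, Parseval's identity, and the ability of FOM to count and do arithmetic on indices. It assumes no result of the source paper. The derivations it builds have the same form as the original ones, with characters as features and Fourier coefficients as weights.

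A separate argument, on which Theorem 1.1 does not depend, removes two hypotheses.

**Proposition 1.2** (restated as Proposition 6.3). *Every FOM-definable query of arity at most $c\log n$ is tame and presented. Theorem 1.1 therefore holds for all such queries.*

We do not reprove the source paper's explicit query bound (its Proposition 1.2) or its example of super-logarithmic arity (its Theorem 1.3). Neither is part of Theorem 1.1, and neither is used here.

### 1.2 OUR TECHNIQUES

A *chain* is a sequence of support sets, each adding at most $w$ coordinates, and its union is called *reachable*. An *exit* from a set $Z$ is a support set with between $1$ and $w$ coordinates outside $Z$. Lemma 4.2 says that $Y$ is reachable exactly when every proper subset of $Y$ has an exit inside $Y$. Its proof is that of the fact that a graph is connected exactly when every cut is crossed by an edge. Exits are what a formula can test and a learner can search for, while chains are what a derivation contains.

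**The ordering.** We sort the support sets by the first reachable set that contains them. Deleting the last link of a shortest chain for that set gives an earlier reachable set, which misses at most $w$ coordinates. This is the whole proof that the order has width $w$. Lemma B.2 of the source paper instead constructs a closure operator, identifies it with a parallel greedy process, runs three further inductions on that process, and splits into cases on its last round.

**The lower bound.** In one run, a polynomial-time learner's queries and hypothesis have only polynomially many large Fourier coefficients. If some proper subset of the relevant coordinates has no exit, a relabeling moves all the support sets not contained in it off those coefficients. The same relabeling makes the oracle's answers legal and the hypothesis wrong. This removes the second-moment estimate and Markov step of Proposition B.6 of the source paper. It also removes the identification step, which bounds how many placements give the same function and how close two different functions can be.

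**The upper bound.** The coefficients of a Boolean function of $a$ coordinates are multiples of $2^{-a}$. One tolerance therefore serves both to recognize the support and, by the triangle inequality, to recover the target at every point.

### 1.3 OTHER RELATED WORK

**The Logical Characterization.** We retain several ideas of the source paper:

- coding subsets of the relevant set by numbers, and computing coefficients by counting;
- reading support sets off the visibility witnesses, and using characters as features;
- ranking a support set by a minimal reachable superset;
- answering queries from the reached part of the target, while the rest is placed at random.

Our exit condition is equivalent to its definition of reachability by closed sets. The gain comes from reasoning about one link of a chain at a time. For $w=1$ the reachable sets form an antimatroid, and arguments like that of Lemma 4.2 are standard in that theory (Korte et al., 1991).

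**Leap Complexity and Correlational Queries.** The least $w$ for which the relevant set is reachable is the *leap* of Abbe et al. (2023), which extends the merged-staircase property (Abbe et al., 2022). Joshi et al. (2024) define the leap through covering sequences like our chains, and they prove matching bounds for constant arity. Our learner is the adaptive search used there and in the source paper. Counting large coefficients by Parseval's identity is the classical argument for parities (Kearns, 1998; Blum et al., 1994; Bshouty & Feldman, 2002). Treating the hypothesis as one more query is also known: see Abbe et al. (2023, Appendix F.2) for fixed shapes, and Lemma B.3 of the source paper for parities.

**Finding Relevant Coordinates.** Families of inputs that realize every pattern on every small set of coordinates are a standard tool for finding relevant variables (Damaschke, 2000). Quadratic residues provide such families (Bollobás & Thomason, 1981; Blass et al., 1981). Proposition 1.2 observes that the logic can describe them.

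### 1.4 OPEN PROBLEMS

The source paper defines its fragment under product distributions, but its theorem and our proof concern the uniform one.

**Open Problem 1.3.** For which other product distributions does the characterization hold? Our lower bound uses the invariance of the distribution under relabeling, which fails when the coordinates have different biases.

## 2 PRELIMINARIES

### 2.1 QUERIES AND THE FOURIER EXPANSION

A *query* is a family $f=(f_n)_{n\ge1}$ with $f_n\colon\{-1,1\}^n\to\{-1,1\}$. Expectations are over a uniform input, and logarithms have base 2. Put $\chi_S(x)=\prod_{i\in S}x_i$ for $S\subseteq[n]$. These *characters* are orthonormal, and every real function $g$ on the cube satisfies
$$g=\sum_S\widehat g(S)\chi_S,\qquad \widehat g(S)=\mathbb E[g\chi_S],\qquad \sum_S\widehat g(S)^2=\mathbb E[g^2].$$
The last equality is Parseval's identity (O'Donnell, 2014).

A *support set* of $g$ is a set $S$ with $\widehat g(S)\ne0$. The union of the support sets is the *relevant set* $R$, and $|R|$ is the *arity*. A coordinate is relevant exactly when flipping it changes $g$ at some input. We write $R_n$ for the relevant set of $f_n$. For a permutation $\sigma$ of $[n]$, let
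$$g^\sigma(x)=g(x_{\sigma(1)},\dots,x_{\sigma(n)})=\sum_S\widehat g(S)\chi_{\sigma(S)}(x).$$

### 2.2 THE CANONICAL REGIME

**Definition 2.1** (Tame and presented queries). A query $f$ is *tame* if there are a positive integer $c$ and a polynomial $q$ such that, for all $n$, we have $|R_n|\le c\log n$ and every nonzero coefficient of $f_n$ has magnitude at least $1/q(n)$. It is *presented* if the relation $i\in R_n$ is FOM-definable.

We never need $q$. If $g$ is Boolean and $|R|\le c\log n$, then its coefficient at $S\subseteq R$ is an average of $2^{|R|}\le n^c$ signs. Hence
$$g\text{ has at most }n^c\text{ support sets, and }|\widehat g(S)|\ge n^{-c}\text{ on each of them.}\tag{1}$$

### 2.3 FIRST-ORDER LOGIC WITH MAJORITY

An input $x$ is represented by a structure on $[n]$ with order, BIT, and a predicate $X(i)$ meaning $x_i=1$. The logic FOM adds to first-order logic a quantifier meaning "for more than half of the elements". A query or relation is *definable* if one FOM formula describes it at all lengths. Numbers below a fixed power of $n$ are represented by tuples of elements.

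An indexed family of Boolean functions is definable if the relation $\psi_i(x)=1$ is. An indexed family of dyadic numbers in $[-1,1]$ is definable if their signs and the binary digits of their absolute values are.

We use two standard facts (Barrington et al., 1990; Immerman, 1999).

- *Arithmetic and counting.* For numbers below a fixed power of $n$, the logic expresses quantification, comparison, addition, multiplication and binary digits. It can also count the numbers that satisfy a formula.
- *Substitution.* If a sentence defines $f$, then replacing $X(i)$ by a formula $\theta(i)$, possibly with parameters, defines the value of $f$ at the input that $\theta$ describes.

A tame $f_1$ is constant and can be hard-wired into any formula or learner, so the proofs assume $n\ge2$.

## 3 THE LEARNING MODEL

**Definition 3.1** (Correlational query). A *correlational query* consists of a function $\psi\colon\{-1,1\}^n\to[-1,1]$ and a tolerance $\tau>0$. An answer is *legal* for a target $g$ if it is within $\tau$ of $\mathbb E[g\psi]$. Reading an answer to precision $2^{-r}$ takes time $O(r)$.

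**Definition 3.2** (Efficient learnability). The *orbit* $\mathcal O_n(f)$ is the set of all relabelings $f_n^\sigma$. A *learner* for the orbit is a deterministic algorithm that receives $n$ and $\varepsilon\in(0,1)$ and makes queries of tolerance at least $1/\mathrm{poly}(n,1/\varepsilon)$. For every $g\in\mathcal O_n(f)$ and all legal answers, it must output a Boolean $h$ with $\Pr[h\ne g]\le\varepsilon$. We write $f\in\mathsf{Learn}$ if some learner runs in time $\mathrm{poly}(n,1/\varepsilon)$.

## 4 CHAINS AND CORRELATIONAL LEARNING

**Definition 4.1** (Chains and exits). Fix a function $g$ and an integer $w\ge0$.

- A *$w$-chain* is a possibly empty sequence $T_1,\dots,T_k$ of support sets with $|T_j\setminus(T_1\cup\dots\cup T_{j-1})|\le w$ for all $j$.
- A set is *$w$-reachable* if it is the union of a $w$-chain.
- A *$w$-exit* from $Z\subseteq[n]$ is a support set $S$ with $1\le|S\setminus Z|\le w$.

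**Lemma 4.2** (Exit criterion, proved in Section A). *A set $Y$ is $w$-reachable if and only if every $Z\subsetneq Y$ has a $w$-exit $S\subseteq Y$.*

### 4.1 THE UPPER BOUND

When exits always exist, a learner can follow them until it has found every relevant coordinate.

**Proposition 4.3** (proved in Section A). *Suppose that, for every $n$, the set $R_n$ is $w$-reachable and $|R_n|\le c\log n$. Then the orbit of $f$ is learnable with zero error in time $n^{O(w+c)}$.*

### 4.2 THE LOWER BOUND

Conversely, an efficient learner forces exits to exist.

**Proposition 4.4** (proved in Section A). *Suppose that $f\in\mathsf{Learn}$ and $|R_n|\le c\log n$ for every $n$. Then there is a constant $w$ such that every $R_n$ is $w$-reachable.*

## 5 CORRELATIONALLY VISIBLE FOM

The following is Definition 5.1 of the source paper, under the uniform distribution.

**Definition 5.1** (Derivations and sFOM). Let $\psi_0,\dots,\psi_m$ be Boolean *features*, where $\psi_i$ depends only on a specified set $C_i\subseteq[n]$. Put $U_i=C_0\cup\dots\cup C_i$ and $F_i=C_i\setminus U_{i-1}$. Let $\Pi_i$ be the orthogonal projection onto the span of $\psi_0,\dots,\psi_i$. The sequence is a *width-$w$ derivation* of $g$ if it satisfies four conditions.

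- *Base.* $\psi_0=1$ and $C_0=\emptyset$.
- *Bounded introduction.* $|F_i|\le w$ for $1\le i\le m$.
- *Visibility.* For $1\le i\le m$ there is a *witness* $S$ with $F_i\subseteq S\subseteq C_i$ and $\widehat{\psi_i}(S)\ne0$, at which $g-\Pi_{i-1}g$ has a coefficient of magnitude at least $1/\mathrm{poly}(n)$.
- *Readout.* $g=\operatorname{sign}(\sum_i\alpha_i\psi_i)$ for weights $\alpha_i$ of $\mathrm{poly}(n)$ bits.

A definable query $f$ belongs to $\mathsf{sFOM}_w$ if the functions $f_n$ have width-$w$ derivations, with the same polynomial bounds at all lengths, whose features and weights are definable families indexed by the position $i$. The class $\mathsf{sFOM}$ is the union of these classes over constant $w$.

## 6 SOUNDNESS AND COMPLETENESS

Lemma A.1 extracts from a derivation a chain with union $R_n$. Lemma A.2 builds a definable derivation whenever such a chain exists. With the two bounds of Section 4, they give the characterization.

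**Theorem 6.1** (Soundness, proved in Section A). *If $f\in\mathsf{sFOM}_w$ has arity at most $c\log n$, then its orbit is learnable in time $n^{O(w+c)}$. In particular, $f\in\mathsf{Learn}$.*

**Theorem 6.2** (Completeness, proved in Section A). *If $f\in\mathsf{Learn}$ is presented, tame and definable, then $f\in\mathsf{sFOM}_w$ for a constant $w$.*

Of the hypotheses on $f$, definability and the arity bound imply the other two.

**Proposition 6.3** (restatement of Proposition 1.2, proved in Section A). *A definable query of arity at most $c\log n$ is tame and presented.*

## AI USE STATEMENT

This paper was written by Claude (Anthropic). The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All proofs are in Section A. The outside facts used for Theorem 1.1 are stated in Section 2. Proposition 6.3 uses two more, which are stated in its proof.

## A PROOFS

**Proof of Lemma 4.2.** Suppose $Y$ is the union of a $w$-chain and $Z\subsetneq Y$. The first member of the chain that is not contained in $Z$ is a $w$-exit, because all its predecessors lie in $Z$.

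Conversely, start with the empty chain. While its union $Z$ is not $Y$, append a $w$-exit $S\subseteq Y$ from $Z$. The union grows at each step, so it reaches $Y$. ∎

**Proof of Proposition 4.3.** Let $g\in\mathcal O_n(f)$ be the target. Relabeling maps chains to chains, so the relevant set $R$ of $g$ is $w$-reachable.

To *test* a set $S$, query $\chi_S$ with tolerance $n^{-c}/8$ and read the answer to within $n^{-c}/8$. The result $v_S$ satisfies $|v_S-\widehat g(S)|\le n^{-c}/4$. By (1), $S$ is a support set exactly when $|v_S|>n^{-c}/2$.

*The learner.* Start with $U=\emptyset$ and test every $S$ with $|S\setminus U|\le w$. If one of them is an exit from $U$, add its coordinates to $U$ and repeat. Otherwise output
$$h=\operatorname{sign}\Big(\sum_{S\subseteq U}v_S\chi_S\Big).$$

*Correctness.* We have $U\subseteq R$ throughout, and Lemma 4.2 gives $U=R$ at the end. At every input, the displayed sum then differs from $g$ by at most $2^{|R|}n^{-c}/4\le1/4$. Hence $h=g$.

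*The cost.* There are at most $n+1$ rounds, each with at most $2^{|U|}(n+1)^w\le n^c(n+1)^w$ tests. A test handles one subset of $[n]$ and numbers of $O(c\log n)$ bits. The total time is $n^{O(w+c)}$. ∎

**Proof of Proposition 4.4.** Run the learner at accuracy $\varepsilon=n^{-c}/4$. Choose an integer $d>c$ such that, for all $n\ge2$, its time is at most $t=n^d$ and its tolerances are at least $1/t$. Note that $n^c\le t/2$. Choose $n_0\ge2$ such that $(n-c\log n)/(c\log n)\ge\sqrt n$ for all $n\ge n_0$.

We show that $R_n$ is $12d$-reachable for $n\ge n_0$. At shorter lengths any listing of the support is an $n_0$-chain, so $w=\max(12d,n_0)$ then works at all lengths.

Fix $n\ge n_0$, let $g=f_n$, and suppose that $R_n$ is not $12d$-reachable. By Lemma 4.2, some $U\subsetneq R_n$ has no $12d$-exit. Let $B$ be the family of support sets not contained in $U$. It is nonempty, and $|S\setminus U|>12d$ for all $S\in B$.

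*One run.* Put $g_U=\sum_{S\subseteq U}\widehat g(S)\chi_S$, and answer each query $\psi$ with $\mathbb E[g_U\psi]$. Cut the run off if it would exceed $t$ steps or if it requests a tolerance below $1/t$. Let $\Psi$ consist of the queries answered, together with the hypothesis if one is output.

Call $V\subseteq[n]$ *heavy* if $|\widehat\psi(V)|\ge t^{-2}$ for some $\psi\in\Psi$. By Parseval's identity each $\psi$ accounts for at most $t^4$ heavy sets. So there are at most $(t+1)t^4\le2t^5$ in all.

*A relabeling that avoids the heavy sets.* Let $\sigma$ be uniform among the permutations of $[n]$ that fix $U$ pointwise. For $S\in B$, put $s=|S\setminus U|$, so that $12d<s\le c\log n$. Then $\sigma(S)$ is uniform over
$$\binom{n-|U|}{s}\ \ge\ \Big(\frac{n-|U|}{s}\Big)^s\ \ge\ n^{s/2}\ >\ t^6$$
sets, and so it is heavy with probability less than $2/t$. By (1), $|B|\le t/2$. A union bound gives a $\sigma$ for which no $\sigma(S)$ with $S\in B$ is heavy. Fix this $\sigma$.

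*The answers are legal for $g^\sigma$.* Since $\sigma$ fixes $U$, every $\psi\in\Psi$ satisfies
$$\big|\mathbb E[g^\sigma\psi]-\mathbb E[g_U\psi]\big|=\Big|\sum_{S\in B}\widehat g(S)\,\widehat\psi(\sigma(S))\Big|\le|B|\,t^{-2}\le 1/t.$$
The learner's guarantees for the target $g^\sigma\in\mathcal O_n(f)$ therefore apply to this run. So the run is never cut off, and it outputs some $h\in\Psi$ with $\Pr[h\ne g^\sigma]\le\varepsilon$.

*The contradiction.* Take any $S\in B$. The coefficient of $g^\sigma$ at $\sigma(S)$ is $\widehat g(S)$, so (1) gives
$$|\widehat h(\sigma(S))|\ \ge\ |\widehat g(S)|-\mathbb E|h-g^\sigma|\ \ge\ n^{-c}-2\varepsilon\ =\ n^{-c}/2\ \ge\ t^{-2}.$$
Thus $\sigma(S)$ is heavy, contrary to the choice of $\sigma$. ∎

The next two lemmas pass between chains and derivations.

**Lemma A.1** (From a derivation to a chain). *If $g$ has a width-$w$ derivation, then its relevant set $R$ is $w$-reachable.*

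*Proof.* Consider a step with $F_i\ne\emptyset$, and let $S$ be its witness. From $F_i\subseteq S\subseteq C_i$ we get $S\setminus U_{i-1}=F_i$ and $U_i=U_{i-1}\cup S$. The function $\Pi_{i-1}g$ depends only on $U_{i-1}$, so its coefficient at $S$ is zero. Visibility therefore gives $\widehat g(S)\ne0$.

Steps with $F_i=\emptyset$ have $U_i=U_{i-1}$. So the witnesses of the other steps form a $w$-chain with union $U_m$. We have $U_m\subseteq R$ because these witnesses are support sets, and $R\subseteq U_m$ by the readout condition. ∎

**Lemma A.2** (From a chain to a definable derivation). *Let $f$ be presented and definable, with arity at most $c\log n$. If $w$ is a constant and every $R_n$ is $w$-reachable, then $f\in\mathsf{sFOM}_w$.*

*Proof.* Write $g=f_n$ and $R=R_n=\{r_0<\dots<r_{a-1}\}$. Code a set $S\subseteq R$ by the number $\#S=\sum_{r_j\in S}2^j<n^c$. A proper subset has a smaller code. Throughout, reachable means $w$-reachable.

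*The construction.* For $S\subseteq R$, let $Y(S)$ be the reachable superset of $S$ with the least code. It exists because $R$ is reachable. List the support sets, together with $\emptyset$, in lexicographic order of the pair
$$\big(\#Y(S),\ \#S\big).$$
Call the list $S_0,\dots,S_m$. Then $S_0=\emptyset$, whose pair is $(0,0)$. Put
$$\psi_i=\chi_{S_i},\qquad C_i=S_i,\qquad\alpha_i=\widehat g(S_i).$$

*Base, readout and visibility.* We have $\psi_0=1$ and $\sum_i\alpha_i\psi_i=g$, and the weights are multiples of $2^{-a}$ in $[-1,1]$. At step $i\ge1$ take the witness $S_i$, for which $\widehat{\psi_i}(S_i)=1$. The earlier features are orthogonal to $\chi_{S_i}$, so the coefficient of $g-\Pi_{i-1}g$ at $S_i$ is $\widehat g(S_i)$. Its magnitude is at least $n^{-c}$ by (1).

*Bounded introduction.* Fix $i\ge1$. Let $T_1,\dots,T_k$ be a shortest $w$-chain whose union is the nonempty set $Y=Y(S_i)$. Then $Z=T_1\cup\dots\cup T_{k-1}$ is a reachable proper subset of $Y$. For $j<k$ we have $T_j\subseteq Z$, so
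$$\#Y(T_j)\le\#Z<\#Y,$$
and $T_j$ is listed before $S_i$. Hence $Z\subseteq U_{i-1}$. It follows that $F_i\subseteq Y\setminus Z=T_k\setminus Z$, which has at most $w$ elements.

*The coefficients are definable.* Since $f$ is presented, counting defines $a$ and the rank of each coordinate in $R$. Membership in a coded set is then a test of one binary digit. So formulas can quantify over subsets of $R$, compare them and count them.

The relation $\chi_S(x)=1$ says that an even number of $i\in S$ satisfy $\neg X(i)$, so it is definable. For $A\subseteq R$, let $x^A$ be the input that equals $-1$ exactly on $A$. Substituting $i\notin A$ for $X(i)$ defines $g(x^A)$ and $\chi_S(x^A)$. Counting then defines the integer
$$D(S)=2\,\big|\{A\subseteq R: g(x^A)=\chi_S(x^A)\}\big|-2^a=2^a\,\widehat g(S).$$
This determines whether $\widehat g(S)$ is zero and gives its sign. The digit of weight $2^{-j}$ in $|\widehat g(S)|$ is bit $a-j$ of $|D(S)|$ for $0\le j\le a$, and is zero for $j>a$.

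*The list is definable.* By Lemma 4.2, a set $Y\subseteq R$ is reachable exactly when
$$\forall Z\subsetneq Y\ \ \exists S\subseteq Y\ \ \big(D(S)\ne0\ \wedge\ 1\le|S\setminus Z|\le w\big).$$
This is an FOM formula, so $Y(S)$ is definable by minimizing the code. The position of a listed set is the number of listed sets with a smaller pair, which is one more count. Thus the relation $S=S_i$ is definable, and with it the families $(\psi_i)$ and $(\alpha_i)$. None of these formulas depends on $n$. ∎

**Proof of Theorem 6.1.** By Lemma A.1 every $R_n$ is $w$-reachable. Apply Proposition 4.3. ∎

**Proof of Theorem 6.2.** By Proposition 4.4 there is a constant $w$ for which every $R_n$ is $w$-reachable. Apply Lemma A.2. ∎

This completes the proof of Theorem 1.1. It remains to show that two of its hypotheses are redundant.

**Proof of Proposition 6.3.** Tameness follows from (1), with $q(n)=n^c$. For presentedness we use two published facts.

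- Let $p\equiv1\pmod4$ be a prime with $p>k^24^k$. Let $A$ and $B$ be disjoint sets of residues modulo $p$ with $|A|+|B|=k$. Then there is a residue $z$ such that $z-j$ is a nonzero square for all $j\in A$ and a nonsquare for all $j\in B$ (Bollobás & Thomason, 1981).
- For every integer $M\ge7$ there is a prime $p\equiv1\pmod4$ with $M<p\le2M$ (Breusch, 1932).

For integers $0\le z<p\le n^{2c+3}$, define the input $x^{p,z}$ by setting its $j$th coordinate to $1$ exactly when $y^2+j\equiv z\pmod p$ for some $0\le y<p$. By arithmetic and substitution, the following property of $i$ is definable:

> For some $0\le z<p\le n^{2c+3}$, flipping coordinate $i$ of $x^{p,z}$ changes the value of $f_n$.

A coordinate with this property is relevant. Conversely, suppose that flipping $i$ changes $f_n$ at an input $x$. Put $k=|R_n|$ and $M=n^{2c+2}$, so that $M\ge\max(7,\,n,\,k^24^k)$. The second fact gives a prime $p\equiv1\pmod4$ with $M<p\le n^{2c+3}$. The elements of $R_n$ are distinct modulo $p$, so the first fact gives a $z$ for which $x^{p,z}$ agrees with $x$ on $R_n$. Since $f_n$ depends only on $R_n$, flipping $i$ changes its value at $x^{p,z}$ as well. The property therefore defines $R_n$. ∎
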